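# Stable Gradient-Energy Capture and the Optimal Rate of Sparse Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse zeroth-order (ZO) methods train a model by perturbing only $s$ of its $d$ weights. Their convergence bounds are inversely proportional to the fraction $\rho$ of gradient energy inside the mask. We determine when this factor can be improved. The deciding quantity is a relative radius $\theta\in[\sqrt\rho,1/2]$ within which the captured energy survives averaging of nearby gradients. With two forward passes per step, a momentum method reaches mean squared gradient norm
$$O\!\left(\frac{1}{\theta^{1/2}\rho^{3/4}}\left(\frac{sL\Delta}{T}+\sigma\sqrt{\frac{sL\Delta}{T}}\right)\right)$$
on $L$-smooth nonconvex objectives with initial gap $\Delta$ and gradient variance $\sigma^2$. Smoothness alone gives $\theta\asymp\sqrt\rho$. For constant $\theta$, the factor $\rho^{-1}$ improves to $\rho^{-3/4}$. We also prove a lower bound for randomized algorithms that may query outside the mask and reuse samples. In high dimension, it shows that the better of the sparse and dense methods is minimax optimal for every $(\theta,\rho)$ at small accuracies $\varepsilon\le\sigma$.

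## 1 Introduction

ZO fine-tuning saves memory by using loss values in place of backpropagation (Malladi et al., 2023), but its cost grows with the number of perturbed weights. WIS-MeZO (Wen et al., 2026) reduces this number with a fixed mask chosen from Wanda scores (Sun et al., 2024). Its main convergence result, Theorem 5.8 of that paper, assumes that the mask retains a fraction $\rho_{\min}$ of the gradient energy at every iterate. It gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W^t)\|^2=O\!\left(\frac{sL\Delta+\sigma^2\log T}{\rho_{\min}\sqrt T}\right).$$
Tuning the step size to the horizon, as in Ghadimi & Lan (2013), sharpens this to
$$O\!\left(\frac1{\rho_{\min}}\left(\frac{sL\Delta}{T}+\sigma\sqrt{\frac{sL\Delta}{T}}\right)\right).\tag{1}$$
We take (1) as the benchmark to beat.

The argument behind (1) makes the full gradient smaller than $\varepsilon$ by making its masked part smaller than $\sqrt\rho\,\varepsilon$. It therefore works at the length scale $\sqrt\rho\,\varepsilon/L$. The full gradient, however, changes appreciably only over the longer distance $\varepsilon/L$. We use momentum to work at this longer scale.

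This paper contributes the following.

- **Stable Energy Capture.** We refine the capture ratio into a family $\rho_\theta$ that measures capture for local averages of gradients. The usual ratio is $\rho_0$.
- **A Faster Convergence Rate.** We replace $\rho_{\min}$ in (1) by $\Gamma=\theta^{1/2}\rho^{3/4}$, where $\rho$ bounds $\rho_\theta$ from below. One can always take $\Gamma=\rho_{\min}/4$, and stable capture gives $\Gamma\asymp\rho_{\min}^{3/4}$. The result covers finite perturbations and needs no bound on the smoothness of mini-batch losses.
- **Matching Lower Bounds.** In high dimension and for small $\varepsilon\le\sigma$, the minimax number of evaluations is
$$\Theta\!\left(\frac{L\Delta\sigma^2}{\varepsilon^4}\min\left\{\frac{s}{\theta\rho^{3/2}},\,d\right\}\right).$$
In particular, improving the exponent of $\rho_{\min}$ in (1) is impossible under pointwise capture alone.

## 2 Related Work

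**Sparse Zeroth-Order Optimization.** Guo et al. (2025) and Wen et al. (2026) analyze masked ZO-SGD through the captured gradient energy. Sifaou et al. (2026) assume capture for the gradient of a smoothed objective. Qiu & Tong (2024) treat a different problem, in which the important coordinates are unknown and must be located. We know of no earlier fixed-mask result that improves the exponent in (1) or proves it necessary.

**Randomized Momentum.** Our update is a discrete variant of continuized Nesterov momentum (Even et al., 2021). Its energy argument follows Hermant et al. (2026), who obtain nonconvex acceleration with exact gradients and a Lipschitz Hessian. Gbaguidi & Hermant (2026) give a ZO version for quasar-convex objectives. We take the exponential-scaling identity from Zhang & Cutkosky (2024).

Local averages of gradients underlie Goldstein (1977) stationarity and the online-to-nonconvex conversion of Cutkosky et al. (2023). The ZO rate of Kornowski & Shamir (2024), at radius $\theta\varepsilon/L$ and tolerance $\sqrt\rho\,\varepsilon$, has the form of our noise term, with a sample Lipschitz constant in place of $\sigma$. We connect such averages to mask quality and obtain a variance-dependent bound whose noiseless term is also accelerated.

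**Lower Bounds.** Carmon et al. (2020) and Arjevani et al. (2023) established the first-order bounds. Xia & Yuan (2026) prove the dense ZO bound $\Omega(dL_0^2\varepsilon^{-4}\min\{L\Delta,L_0^2\})$ for samples with Lipschitz moment $L_0^2$, together with larger-gap and noiseless versions. Our hard function has the same architecture as theirs: a hidden chain is coupled to a workspace in which each stage requires learning a new direction. We build a version that is hard to descend under bounded variance. We then couple two copies at different scales to obtain the dependence on $\theta$ and $\rho$.

## 3 Preliminaries

### 3.1 Masked Zeroth-Order Estimation

We view the weights as a vector $W\in\mathbb R^d$ and minimize $f(W)=\mathbb E_{\mathcal B}f(W,\mathcal B)$. A fixed mask $M\in\{0,1\}^d$ has $s$ ones and density $r=s/d$. Masked updates stay in the affine space
$$\mathcal S=\{W^0+M\odot V:V\in\mathbb R^d\}.$$
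Let $Z$ be standard Gaussian on the masked coordinates and zero elsewhere. For a radius $h>0$ and an independent mini-batch $\mathcal B$, define
$$\hat G(Y)=\frac{f(Y+hZ,\mathcal B)-f(Y-hZ,\mathcal B)}{2h}\,Z.\tag{2}$$
This is the WIS-MeZO estimator, with its factors of $r^{-1/2}$ absorbed into the radius and step size.

### 3.2 Pointwise Energy Capture

The pointwise capture ratio is $\rho_0(W)=\|M\odot\nabla f(W)\|^2/\|\nabla f(W)\|^2$. All capture ratios are set to $1$ where $\nabla f(W)=0$. The hypothesis behind (1) is that $\rho_0(W^t)\ge\rho_{\min}$ almost surely for all $t<T$.

## 4 Methodology

The method extrapolates along a velocity by a random amount and then takes a masked ZO step.

> **Algorithm 1: Masked ZO with randomized momentum**
>
> **Input:** $W^0$, mask $M$, radius $h$, step size $\gamma$, integer $n\ge1$. Set $K=2s+4$ and $V^0=0$.
>
> **For** $t=0,\dots,T-1$:
> 1. Draw an independent $\tau_t\sim\mathrm{Exp}(1)$ and set $Y^t=W^t+\tau_tV^t$.
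> 2. Compute $\hat G^t=\hat G(Y^t)$ with a fresh direction and mini-batch.
> 3. Set $W^{t+1}=Y^t-K\gamma\hat G^t$ and $V^{t+1}=\frac n{n+1}(V^t-\gamma\hat G^t)$.
>
> **Output:** a uniformly random element of $W^0,\dots,W^{T-1}$.

**Cost per Step.** Each step uses two forward passes. The weights can be updated in place, so the only additional state vector is the velocity, which has $s$ nonzero entries.

## 5 Theoretical Analysis

We first define stable capture, then prove the convergence rate, and finally show its optimality. All proofs are in Appendix A.

### 5.1 Energy Analysis

**Assumption 5.1 (Smoothness and Gap).** The gradient of $f$ is $L$-Lipschitz, and $f(W^0)-f^*\le\Delta$, where $f^*=\inf f$.

**Definition 5.2 (Stable Capture Ratio).** For $W\in\mathcal S$ and $0\le\theta\le1/2$, let
$$\partial_\theta f(W)=\operatorname{conv}\Big\{\nabla f(Y):Y\in\mathcal S,\ \|Y-W\|\le\tfrac{\theta}{L}\|\nabla f(W)\|\Big\},$$
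$$\rho_\theta(W)=\min_{G\in\partial_\theta f(W)}\frac{\|M\odot G\|^2}{\|\nabla f(W)\|^2}.$$

The ratio is nonincreasing in $\theta$. It drops when the masked parts of nearby gradients cancel.

**Lemma 5.3 (From Pointwise to Stable Capture).** *Under Assumption 5.1, the following hold for $W\in\mathcal S$.*

*(a) We have $\sqrt{\rho_\theta(W)}\ge\sqrt{\rho_0(W)}-\theta$.*

*(b) Suppose $\nabla f(\mathcal S)$ lies in a convex set whose elements satisfy $\|M\odot G\|^2\ge\rho_{\min}\|G\|^2$. Then $\rho_{1/2}(W)\ge\rho_{\min}/4$.*

*(c) Suppose $\rho_0\ge\rho_{\min}$ on $\mathcal S$ and $\nabla^2f$ is $L_2$-Lipschitz. Then $\rho_{1/2}(W)\ge\rho_{\min}/16$ whenever $\|\nabla f(W)\|\le2\sqrt{\rho_{\min}}L^2/L_2$.*

For example, the gradients of a linear layer with fixed activations $X$ lie in the subspace of matrices $\delta X^\top$. By (b), a capture guarantee that holds for every error signal $\delta$ is automatically stable, even for a nonconvex loss.

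### 5.2 Convergence Analysis

**Assumption 5.4 (Bounded Variance).** Each $f(\cdot,\mathcal B)$ is continuously differentiable. At every $W$, the gradient $\nabla f(W,\mathcal B)$ has mean $\nabla f(W)$ and variance at most $\sigma^2$.

Let $g$ be the restriction of $f$ to $\mathcal S$, so that $\nabla g=M\odot\nabla f$. Let $g_h(Y)=\mathbb E\,g(Y+hZ)$ be its Gaussian smoothing (Nesterov & Spokoiny, 2017). Write
$$b=Lh\sqrt s,\qquad\sigma_h^2=\sigma^2+b^2,\qquad\Delta_h=\Delta+b^2/(2L).$$

**Lemma 5.5 (Estimator Moments).** *Under Assumptions 5.1 and 5.4, every $Y\in\mathcal S$ satisfies*
$$\mathbb E\hat G(Y)=\nabla g_h(Y),\qquad\mathbb E\|\hat G(Y)\|^2\le K\big(\|\nabla g_h(Y)\|^2+\sigma_h^2\big).$$

**Theorem 5.6 (Convergence under Stable Capture).** *Suppose Assumptions 5.1 and 5.4 hold. Fix $\theta,\rho>0$ with $\rho\le\theta^2\le1/4$, and set*
$$\Gamma=\theta^{1/2}\rho^{3/4},\qquad q=\theta^{1/2}\rho^{-1/4},\qquad\alpha=\min\left\{\frac1{2K},\sqrt{\frac{L\Delta_h}{2KT\sigma_h^2}}\right\}.$$
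*With $\gamma=\alpha^2/L$ and $n=\lceil q/\alpha\rceil$, Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\mathbb E\left[\min\Big\{1,\frac{\rho_\theta(W^t)}\rho\Big\}\|\nabla f(W^t)\|^2\right]\le\frac{400}\Gamma\left(\frac{KL\Delta_h}T+\sigma_h\sqrt{\frac{KL\Delta_h}T}\right)+\frac{2b^2}\rho.\tag{3}$$

Inequality (3) needs no capture hypothesis. If $\rho_\theta(W^t)\ge\rho$ almost surely for $t<T$, its left side is the usual mean squared gradient norm. There are two main cases.

- Under the pointwise hypothesis behind (1), Lemma 5.3(a) allows $\theta=\sqrt{\rho_{\min}}/2$ and $\rho=\rho_{\min}/4$. Then $\Gamma=\rho_{\min}/4$.
- If $\rho_{1/2}(W^t)\ge\rho_{\min}/4$, as in Lemma 5.3(b), then $\Gamma=\rho_{\min}^{3/4}/4$. Both terms of (1) shrink by a factor of order $\rho_{\min}^{1/4}$.

Let $\mathcal F(\theta,\rho)$ be the class of instances that satisfy both assumptions and have $\rho_\theta\ge\rho$ on $\mathcal S$.

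**Corollary 5.7 (Evaluation Complexity).** *Let $0<\rho\le\theta^2\le1/4$ and $\varepsilon^2\le L\Delta$. On $\mathcal F(\theta,\rho)$, Algorithm 1 returns $\widehat W$ with $\mathbb E\|\nabla f(\widehat W)\|^2\le\varepsilon^2$ after*
$$O\!\left(\frac{sL\Delta}{\Gamma\varepsilon^2}+\frac{sL\Delta\sigma^2}{\Gamma^2\varepsilon^4}\right)\tag{4}$$
*evaluations. If $f$ also satisfies the PL inequality $\|\nabla f\|^2\ge2\mu(f-f^*)$, restarting reaches expected gap $\delta\le\Delta/2$ after*
$$O\!\left(\frac{sL}{\mu\Gamma}\log\frac\Delta\delta+\frac{sL\sigma^2}{\mu^2\Gamma^2\delta}\right)$$
*evaluations.*

The original update cannot achieve this guarantee with a constant step size.

**Proposition 5.8 (Separation from Masked ZO-SGD).** *For $2\le s<d$ and $0<\rho\le1$, there is a noiseless quadratic in $\mathcal F(1/2,\rho/4)$ with the following property. For every $\eta>0$, the iteration $W^{t+1}=W^t-\eta\hat G(W^t)$ has $\mathbb E\|\nabla f(W^t)\|^2\ge L\Delta/2$ for all $t\le(s-1)/(4\rho)$.*

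On this instance, Algorithm 1 reaches $L\Delta/4$ in $O(s\rho^{-3/4})$ steps.

### 5.3 Optimality Analysis

We now allow any randomized algorithm that knows $M$ and observes exact values $f(W,\mathcal B_i)$ for i.i.d. mini-batches $\mathcal B_1,\mathcal B_2,\dots$. It may choose both $W\in\mathbb R^d$ and $i$ adaptively, and it may output any point.

**Theorem 5.9 (Minimax Lower Bound).** *There are universal $c,C>0$ with the following property. Let $0<\rho\le\theta^2\le1/4$, $\sigma\ge0$, $\varepsilon^2\le cL\Delta$ and $d\ge2s$. Put*
$$\Lambda=\frac{L\Delta}{\theta\sqrt\rho\,\varepsilon^2},\qquad N_*=\frac{L\Delta}{\varepsilon^2}\min\left\{\frac s{\theta\sqrt\rho}+\frac{s\sigma^2}{\Gamma^2\varepsilon^2},\ d+\frac{d\sigma^2}{\varepsilon^2}\right\},$$
*and suppose $s\ge C\Lambda\log(\Lambda N_*)$. For every algorithm using at most $cN_*$ evaluations, some instance in $\mathcal F(\theta,\rho)$ makes its output satisfy $\|\nabla f(\widehat W)\|\ge2\varepsilon$ with probability at least $3/4$.*

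Algorithm 1 with the full mask attains the second entry of the minimum. Bound (4) attains the first entry whenever $\sigma^2\ge\Gamma\varepsilon^2$, and in particular whenever $\varepsilon\le\sigma$.

At $\theta=\sqrt\rho$, the bounds agree for every $\sigma\ge0$. Since $\rho_0\ge\rho_\theta$, the minimax complexity under pointwise capture $\rho_0\ge\rho$ is therefore, in the range of Theorem 5.9,
$$\Theta\!\left(\frac{L\Delta}{\varepsilon^2}\min\left\{\frac s\rho+\frac{s\sigma^2}{\rho^2\varepsilon^2},\ d+\frac{d\sigma^2}{\varepsilon^2}\right\}\right).$$

These bounds also show how much energy a useful mask must capture. A random mask captures a fraction $r$ on average. For $\varepsilon\le\sigma$, beating the dense worst-case order requires $\rho\gg r^{1/2}$ under pointwise capture, but only $\rho\gg r^{2/3}$ when $\theta$ is constant.

## 6 Conclusion

The worst-case value of a mask depends on how much gradient energy it captures and on whether that energy survives local averaging. Randomized momentum improves the factor $\rho^{-1}$ to $\theta^{-1/2}\rho^{-3/4}$, and this dependence is optimal in the high-dimensional stochastic regime.

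The results have three limits. When $\sigma^2\ll\Gamma\varepsilon^2$ and $\theta\gg\sqrt\rho$, our upper and lower bounds can differ by a factor of order $q$. The lower bound concerns $\mathcal F(\theta,\rho)$, so the narrower classes in Lemma 5.3(b) and (c) may admit faster methods. Finally, the tuning uses the horizon and problem parameters, and we have not measured $\rho_\theta$ on language models.

## A Proofs

### A.1 Proof of Lemma 5.3

Write $P=\|\nabla f(W)\|$. By smoothness, every $G\in\partial_\theta f(W)$ satisfies $\|G-\nabla f(W)\|\le\theta P$. This gives (a). In (b), $G$ belongs to the convex set and $\|G\|\ge P/2$, which gives the claim.

For (c), write $G=\sum_i\lambda_i\nabla f(Y_i)$ and $\bar Y=\sum_i\lambda_iY_i$. The linear terms in the Taylor expansion at $\bar Y$ cancel, so
$$\|G-\nabla f(\bar Y)\|\le\frac{L_2}2\sum_i\lambda_i\|Y_i-\bar Y\|^2\le\frac{L_2P^2}{8L^2}\le\frac{\sqrt{\rho_{\min}}P}4.$$
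Since $\|M\odot\nabla f(\bar Y)\|\ge\sqrt{\rho_{\min}}P/2$, the claim follows. □

### A.2 Proof of Lemma 5.5

The formula for the mean is Gaussian integration by parts. For the second moment we use symmetry and concentration, an idea from Shamir (2017).

For a smooth compactly supported $\phi$ on $\mathbb R^s$, integration by parts gives
$$\mathbb E[\phi^2\|Z\|^2]=s\,\mathbb E\phi^2+2\mathbb E[\phi\langle Z,\nabla\phi\rangle]\le s\,\mathbb E\phi^2+\tfrac12\mathbb E[\phi^2\|Z\|^2]+2\mathbb E\|\nabla\phi\|^2.$$
Hence $\mathbb E[\phi^2\|Z\|^2]\le2s\,\mathbb E\phi^2+4\mathbb E\|\nabla\phi\|^2$. Density and Fatou's lemma extend this to the Gaussian Sobolev space. If $\phi$ is odd, the Gaussian Poincaré inequality $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2$ bounds the right side by $K\,\mathbb E\|\nabla\phi\|^2$.

Apply this, for each $\mathcal B$, to the difference quotient in (2). It is odd in $Z$, and its gradient is the average of the two vectors $M\odot\nabla f(Y\pm hZ,\mathcal B)$. Therefore
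$$\mathbb E\|\hat G(Y)\|^2\le K\big(\sigma^2+\mathbb E\|\nabla g(Y+hZ)\|^2\big)\le K\big(\sigma^2+b^2+\|\nabla g_h(Y)\|^2\big).\qquad\square$$

### A.3 Proof of Theorem 5.6

The function $g_h$ is $L$-smooth and satisfies
$$g_h\ge f^*,\qquad|g_h-g|\le b^2/(2L),\qquad\|\nabla g_h-\nabla g\|\le b.$$
For the analysis, continue the recursion up to time $2T$. All second moments are finite, by induction and Lemma 5.5. Put
$$G^t=\nabla g_h(Y^t),\qquad m_t=K(\mathbb E\|G^t\|^2+\sigma_h^2),\qquad A=\Delta_h+2TK\gamma\sigma_h^2.$$
The errors $E^t=\hat G^t-G^t$ are martingale differences, and $\mathbb E\|E^t\|^2\le\mathbb E\|\hat G^t\|^2\le m_t$. Since $q\ge1$ and $1/\alpha\ge2K\ge12$, we also have
$$LK^2\gamma\le\tfrac14,\qquad K\le q/\alpha\le n\le\tfrac{13}{12}\,q/\alpha.\tag{5}$$

**Step 1: Energy dissipation.** If $\tau\sim\mathrm{Exp}(1)$ and $\phi'$ grows at most linearly, integration by parts gives $\mathbb E[\phi(\tau)-\phi(0)]=\mathbb E\phi'(\tau)$. Thus
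$$\mathbb E[g_h(Y^t)-g_h(W^t)]=\mathbb E\langle G^t,V^t\rangle.$$
Smoothness and (5) give
$$\mathbb E[g_h(W^{t+1})-g_h(Y^t)]\le-K\gamma\,\mathbb E\|G^t\|^2+\tfrac\gamma8m_t=-\tfrac{7\gamma}8m_t+K\gamma\sigma_h^2.$$
Squaring $(1+1/n)V^{t+1}=V^t-\gamma\hat G^t$ gives
$$\frac{1+2/n}{2\gamma}\mathbb E\|V^{t+1}\|^2\le\frac{\mathbb E\|V^t\|^2}{2\gamma}-\mathbb E\langle G^t,V^t\rangle+\frac\gamma2m_t.$$
The inner products cancel when we add these relations. For $H_t=\mathbb E[g_h(W^t)-f^*+\|V^t\|^2/(2\gamma)]\ge0$, we obtain
$$H_{t+1}+\frac{\mathbb E\|V^{t+1}\|^2}{\gamma n}+\frac\gamma4m_t\le H_t+K\gamma\sigma_h^2.$$
Since $H_0\le\Delta_h$, summation yields
$$\max_{t\le2T}H_t\le A,\qquad\sum_{t\le2T}\mathbb E\|V^t\|^2\le\gamma nA,\qquad\sum_{t<2T}m_t\le\frac{4A}\gamma.\tag{6}$$

In Steps 2–4, assume $n\le T$. For $t<T$, let $\mathcal I_t=\{t,\dots,t+n-1\}$. Each index belongs to at most $n$ of these windows.

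**Step 2: Window averages are small.** Let $\bar G^t=n^{-1}\sum_{j\in\mathcal I_t}G^j$. Summing the velocity recursion gives
$$\bar G^t=\frac1{\gamma n}\Big(V^t-V^{t+n}-\frac1n\sum_{j\in\mathcal I_t}V^{j+1}\Big)-\frac1n\sum_{j\in\mathcal I_t}E^j.$$
By Jensen's inequality, martingale orthogonality and (6),
$$\sum_{t<T}\mathbb E\|\bar G^t\|^2\le4\Big(\frac{3A}{\gamma n}+\frac{4A}{\gamma n}\Big)=\frac{28A}{\gamma n}.\tag{7}$$

**Step 3: Windows have small radius.** Let $R_t=\max_{j\in\mathcal I_t}\|Y^j-W^t\|$. Then
$$R_t\le\sum_{j\in\mathcal I_t}\tau_j\|V^j\|+K\gamma\sum_{j\in\mathcal I_t}\|G^j\|+K\gamma\max_{i\in\mathcal I_t}\Big\|\sum_{j=t}^iE^j\Big\|.$$
Apply Cauchy–Schwarz to the first two terms and Doob's $L^2$ inequality to the third. Since $\tau_j$ is independent of $V^j$ and $\mathbb E\tau_j^2=2$,
$$\mathbb ER_t^2\le3\sum_{j\in\mathcal I_t}\big(2n\,\mathbb E\|V^j\|^2+K\gamma^2n\,m_j+4K^2\gamma^2m_j\big).$$
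Using (6) and $K\le n$, we get
$$\sum_{t<T}\mathbb ER_t^2\le3\gamma A\,(2n^3+4Kn^2+16K^2n)\le66\gamma n^3A.\tag{8}$$

**Step 4: Passing to the full gradient.** If $R_t>\theta\|\nabla f(W^t)\|/L$, then $\|\nabla f(W^t)\|^2\le L^2R_t^2/\theta^2$. Otherwise, the vector $n^{-1}\sum_{j\in\mathcal I_t}\nabla f(Y^j)$ lies in $\partial_\theta f(W^t)$, and its masked part is within $b$ of $\bar G^t$. In both cases,
$$\min\Big\{1,\frac{\rho_\theta(W^t)}\rho\Big\}\|\nabla f(W^t)\|^2\le\frac{2\|\bar G^t\|^2+2b^2}\rho+\frac{L^2R_t^2}{\theta^2}.$$
Note that $q\rho=\theta^2/q^3=\Gamma$. By (5), (7) and (8), the left side of (3) is at most
$$\frac AT\Big(\frac{56}{\gamma n\rho}+\frac{66L^2\gamma n^3}{\theta^2}\Big)+\frac{2b^2}\rho\le\frac{140LA}{\alpha\Gamma T}+\frac{2b^2}\rho.\tag{9}$$

**Step 5: Short runs and tuning.** If $n>T$, then $\alpha\Gamma T<q\Gamma=\theta\sqrt\rho\le1$. The inequality $\|\nabla f\|^2\le2L(f-f^*)$ and (6) give $\mathbb E\|\nabla f(W^t)\|^2\le2LA+b^2$. So the final bound in (9) also holds in this case.

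The choice of $\alpha$ gives
$$\frac{LA}{\alpha T}=\frac{L\Delta_h}{\alpha T}+2K\alpha\sigma_h^2\le\frac{2KL\Delta_h}T+2\sigma_h\sqrt{\frac{2KL\Delta_h}T}.$$
Since $280\sqrt2<400$, inequality (3) follows. □

### A.4 Proof of Corollary 5.7

Choose $h$ so that $b^2=\rho\varepsilon^2/8$. Then $\Delta_h\le2\Delta$. Because $\rho\le\Gamma$, we also have $\sigma_h^2\le\sigma^2+\Gamma\varepsilon^2$. Substitution in (3) gives (4).

The proof of (3) uses $\Delta$ only to bound $H_0$. It therefore applies to a random start in $\mathcal S$ with expected gap at most $\Delta$. Under the PL inequality, a run with $\varepsilon^2=\mu\Delta$ returns a point with expected gap at most $\Delta/2$. Summing (4) over successive halvings proves the second claim. □

### A.5 Proof of Proposition 5.8

Let $x\in\mathbb R^s$ be the masked coordinates and let $y$ be one other coordinate. Take
$$f=\frac L2\sum_{i<s}x_i^2+\frac L2\big(\sqrt\rho\,x_s+\sqrt{1-\rho}\,y\big)^2.$$
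Start with $x_s^0=\sqrt{2\Delta/(\rho L)}$ and all other coordinates zero. Lemma 5.3(b) applies, and $\|\nabla f\|^2=2Lf$.

Central differences are exact for quadratics. The Gaussian fourth-moment formula gives
$$\mathbb E[f(W^{t+1})\mid W^t]\ge f(W^t)-\eta\big(1-\tfrac12\eta L(s-1)\big)\|\nabla g(W^t)\|^2.$$
If $\eta L(s-1)\ge2$, the expected loss never decreases. Otherwise, $\mathbb Ex_s^t=(1-\eta\rho L)^tx_s^0\ge x_s^0/2$ for $t\le(s-1)/(4\rho)$. Jensen's inequality then gives $\mathbb Ef(W^t)\ge\Delta/4$. □

### A.6 A Function That Is Hard to Descend

**Lemma A.1 (Hardness of Descent).** *There are universal $C_0\ge1$ and $c_0>0$ with the following property. Let $\nu\ge0$, and let $J,N,D$ be positive integers with*
$$J\ge C_0,\qquad D\ge C_0J\log(NJ),\qquad N\le c_0D(1+\nu^2)J.$$
*There is a random smooth function $\psi$ on $\mathbb R^D$, with unbiased smooth samples, such that for every algorithm making $N$ evaluations, both statements below hold with probability at least $7/8$.*

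*(i) We have $\psi(0)=0$ and $\|\nabla\psi(0)\|\le C_0$. Everywhere, $\|\nabla\psi\|\le C_0\sqrt J$, $\|\nabla^2\psi\|\le C_0$, and the sample gradients have variance at most $C_0\nu^2$. Moreover, $\|\nabla\psi\|\ge1/2$ wherever $\psi>-J$.*

*(ii) Every queried point has $\psi\ge-J/8$.*

*Proof.* Throughout, $C$ denotes a universal constant that may change between occurrences.

**Construction.** For a vector $x$, write $[x]=\sqrt{1+\|x\|^2}$ and $\pi(x)=x/[x]$. The gradient of $[x]$ is $\pi(x)$, and the Jacobian of $\pi$ is $(\mathrm{Id}-\pi\pi^\top)/[x]$. The first two derivatives of $\pi$ are bounded independently of the dimension.

Fix smooth nondecreasing functions $\chi,S:\mathbb R\to[0,1]$ such that

- $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[\frac34,\infty)$;
- $S=0$ on $(-\infty,\frac14]$, $S'\ge1$ on $[\frac12,\frac34]$, and $S=1$ on $[1,\infty)$.

Fix a universal constant $B\ge100$ so large that
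$$B\ge200\|\chi'\|_\infty+64,\qquad\sqrt{2+2B\|S'\|_\infty}-B/4\le-2.\tag{10}$$

Split the variables into $y_1,\dots,y_J\in\mathbb R^{D_1}$ and $z\in\mathbb R^{D_0}$, where $D_1=\lfloor D/(2J)\rfloor$ and $D_0\ge D/2$. Independently draw $u_j\sim\mathcal N(0,\mathrm{Id}/D_0)$ and uniform unit vectors $v_j\in\mathbb R^{D_1}$. Define
$$p_j=\langle u_j,\pi(z)\rangle,\qquad a_j=\langle v_j,\pi(y_j)\rangle,\qquad o_j=\chi(a_j),$$
$$w_j=(1-o_j)\prod_{i<j}o_i,\qquad\zeta_j=32p_j+32\chi(p_j)(1+a_j),\qquad Q=\sum_jw_j\zeta_j,$$
$$\psi=([z]-1)+\sum_j\big([y_j]-1-BS(a_j)\big)-Q.$$
A sample consists of independent $\xi_1,\dots,\xi_J\sim\mathcal N(0,\nu^2\mathrm{Id}/D_0)$. Its value is
$$\psi-32\sum_jw_j\langle\xi_j,\pi(z)\rangle.$$

For large $C_0$, Gaussian concentration gives $0.9\le\|u_j\|\le1.1$ for all $j$, except with probability $1/32$. Steps 1 and 2 prove (i) on this event, on which $|\zeta_j|\le100$.

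**Step 1: Regularity.** At the origin, $\psi=0$ and $\|\nabla\psi\|=32\|u_1\|$.

Now differentiate along a unit-speed line, and let $e_i$ be the norm of its direction in block $y_i$. Since $1-\chi$ is nonnegative with bounded second derivative, $|\chi'|\le C\sqrt{1-\chi}$. Hence $|o_i'|\le Ce_i\sqrt{1-o_i}$ and $|o_i''|\le Ce_i^2$.

The number $w_j$ is the probability that the first failure occurs at $j$ in independent trials with success probabilities $o_i$. The vector $w$ is multilinear in $o$. For $i<l$, its partial derivatives satisfy
$$\|\partial_iw\|_1\le2\prod_{k<i}o_k,\qquad\|\partial_i\partial_lw\|_1\le2\prod_{k<l,\,k\ne i}o_k.$$
Summing over the positions of the first failure, and of the first two failures, gives
$$\sum_i(1-o_i)\prod_{k<i}o_k\le1,\qquad\sum_{i<l}(1-o_i)(1-o_l)\prod_{k<l,\,k\ne i}o_k\le1.$$
Cauchy–Schwarz and $\sum_ie_i^2\le1$ now yield $\|w'\|_1+\|w''\|_1\le C$.

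Each $\zeta_j$ has bounded first and second derivatives along the line, so the same holds for $Q$. The other terms of $\psi$ are separable across blocks. This proves the gradient and Hessian bounds.

By independence of the $\xi_j$, the variance of a sample gradient is at most
$$32^2\nu^2\Big(\sum_jw_j^2+\frac1{D_0}\sum_j\|\nabla w_j\|^2\Big)\le C\nu^2.$$

**Step 2: Small gradients occur only at low values.** We start with a calculation for one block. Let $0.9\le\|u\|\le1.1$, $p=\langle u,\pi(x)\rangle$ and $\beta=\lambda/[x]$. The vector
$$F=\pi(x)-\lambda\nabla_xp=\pi-\beta(u-p\pi)$$
satisfies
$$\langle F,u\rangle=p-\beta(\|u\|^2-p^2),\qquad\langle F,\pi\rangle=1-\frac{1+\beta p}{[x]^2}.\tag{11}$$
We claim that
$$\lambda\ge32\ \text{ and }\ p\le\tfrac34\quad\Longrightarrow\quad\|F\|\ge\tfrac12.\tag{12}$$
If $\beta<8$, then $[x]>4$ and $\langle F,\pi\rangle\ge9/16$. If $\beta\ge8$ and $|p|\le3/4$, then $\langle F,u\rangle\le\frac34-8(0.81-\frac9{16})<-1$. If $p<-3/4$, then $\langle F,u\rangle\le p$. Each case gives (12).

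The gradient of $\psi$ in block $y_j$ has the form $F$, with $u=v_j$ and $\lambda_j=\partial Q/\partial a_j+BS'(a_j)$. Suppose some $a_j<3/4$, and take the first such $j$.

- If $a_j\ge1/2$, then $|\partial Q/\partial a_j|\le200\|\chi'\|_\infty+32$. By (10), $\lambda_j\ge32$.
- If $a_j<1/2$ and $p_j\ge3/4$, then $w_j=1$ and $\chi'(a_j)=0$. Thus $\lambda_j\ge32\chi(p_j)=32$.
- If $a_j<1/2$ and $p_j<3/4$, the gradient in $z$ has the form $F$, with $u=u_j$ and $\lambda=32+32\chi'(p_j)(1+a_j)\ge32$.

In each case, (12) gives $\|\nabla\psi\|\ge1/2$.

So a point with $\|\nabla\psi\|<1/2$ has all $a_j\ge3/4$. At such a point, $Q=0$, $\nabla Q=0$, $S(a_j)\ge1/4$ and $\lambda_j=BS'(a_j)$. The second identity in (11) gives $[y_j]^2\le2+2B\|S'\|_\infty$. Also $\|\pi(z)\|<1/2$, so $[z]<2$. By (10), $\psi\le1-2J\le-J$. This completes (i).

**Step 3: An auxiliary oracle.** Put $I=\lfloor J/(8B)\rfloor$ and $N_0=2^{-11}D_0(1+\nu^2)$. Run the algorithm against an oracle with phases $1,\dots,I$.

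In phase $j$, a query with $p_j>1/2$ ends the phase and is passed, unanswered, to the next phase. Any other query is answered by the sample formula with $o_i$ and $S(a_i)$ replaced by zero for all $i\ge j$. The game stops if phase $I$ ends.

An answer in phase $j$ depends on the hidden data only through $(u_i,v_i,\xi_i)_{i<j}$ and the scalar $\langle u_j+\xi_j,\pi(z)\rangle$. It equals the true answer if $a_i\le1/4$ for all $i\ge j$.

The queries answered in phases up to $i$ are independent of $v_i$. For fixed $\|x\|\le1$, the spherical cap bound gives $\Pr(\langle v_i,x\rangle>1/4)\le e^{-D_1/32}$. By a union bound, every answered query satisfies the preceding condition on the $a_i$, except with probability $NJe^{-D_1/32}\le1/32$.

On this event, the auxiliary and true runs agree until the game stops. If the norm bounds on the $u_j$ also hold, a query answered in phase $j$ has
$$\psi\ge-100-B(j-1)\ge-BI\ge-J/8.$$
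It remains to show that phase $I$ is unlikely to end.

**Step 4: Most phases are long.** Call a phase *short* if it ends after fewer than $N_0$ answers. Condition on the algorithm's randomness, on all $v_i$, and on $u_i$ and all samples of $\xi_i$ for $i<j$. These determine the run up to the start of phase $j$. They are independent of $u_j$ and the samples of $\xi_j$.

If phase $j$ starts, continue it without its stopping test, and record the scalars $\langle u_j+\xi_j,\pi(z)\rangle$. Orthogonalize each direction $\pi(z)$ against the earlier directions used with the same sample in this phase. The new scalar is then either redundant or equivalent to observing $\langle u_j,e\rangle$ plus independent $\mathcal N(0,\nu^2/D_0)$ noise, where the unit vector $e$ is determined by the past.

After $t$ observations, the posterior of $u_j$ is therefore $\mathcal N(\bar u_t,\Sigma_t)$ with $\Sigma_t\preceq\mathrm{Id}/D_0$. The means form a martingale starting at zero. With the convention $0/0=0$, its increments satisfy
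$$\mathbb E\big[\|\bar u_{t+1}-\bar u_t\|^2\mid\text{past}\big]\le\frac{\|\Sigma_te\|^2}{e^\top\Sigma_te+\nu^2/D_0}\le\frac1{D_0(1+\nu^2)}.$$
Doob's maximal inequality gives
$$\Pr\Big(\max_{t\le N_0}\|\bar u_t\|>\tfrac14\Big)\le\frac{16N_0}{D_0(1+\nu^2)}=\frac1{128}.$$

For the query following observation $t$, the variable $\langle u_j-\bar u_t,\pi(z)\rangle$ is conditionally a centered Gaussian of variance at most $1/D_0$. The probability that it exceeds $1/4$ for some query is at most $Ne^{-D_0/32}\le1/128$.

A short phase requires one of these two events, so each phase is short with probability at most $1/64$. By Markov's inequality, the probability that at least $I/2$ phases are short is at most $1/32$.

For small $c_0$, we have $N\le IN_0/2$. Phase $I$ can then end only if at least $I/2$ phases are short. The three failure probabilities sum to $3/32<1/8$, which proves the lemma. □

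### A.7 Proof of Theorem 5.9

Take $W^0=0$ and write $W=(x,y)\in\mathbb R^s\times\mathbb R^{d-s}$, where $x$ contains the masked coordinates. Count the output as one more query, so that there are $N\le2cN_*$ queries.

**Construction.** Set $\lambda=64C_0$ and define gradient and length scales
$$\kappa_1=\lambda\sqrt\rho\,\varepsilon,\qquad\ell_1=\lambda^3\theta\varepsilon/L,\qquad\kappa_2=4\varepsilon,\qquad\ell_2=\lambda^3\varepsilon/L.$$
For $i=1,2$, let
$$J_i=\lfloor\Delta/(\kappa_i\ell_i)\rfloor,\qquad\nu_i^2=\sigma^2/(2C_0\kappa_i^2).$$
For small $c$, we have $C_0\le J_i\le\Lambda$ and $\Delta/2\le\kappa_i\ell_iJ_i\le\Delta$. Moreover,
$$\min\{s(1+\nu_1^2)J_1,\ (d-s)(1+\nu_2^2)J_2\}\asymp N_*.$$
For small $c$ and large $C$, Lemma A.1 therefore supplies independent functions $\psi_1$ on $\mathbb R^s$ and $\psi_2$ on $\mathbb R^{d-s}$. Put
$$U_1(x)=\kappa_1\ell_1\psi_1(x/\ell_1),\qquad U_2(y)=\kappa_2\ell_2\psi_2(y/\ell_2),\qquad U=U_1+U_2.$$

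Define $\Phi$ by $\Phi(t)=t$ for $t\ge-\Delta/4$ and $\Phi'(t)=0$ for $t\le-\Delta/2$, with $\Phi'$ continuous and linear in between. Our objective is $f=\Phi(U)$. A sample of $f$ is obtained by adding the two rescaled noise functions to $f$.

**Regularity.** Suppose property (i) holds for both functions. The initial gap is at most $\Delta/2$, and the gradient variance is at most $\sum_iC_0\kappa_i^2\nu_i^2=\sigma^2$.

Since $\sqrt\rho\le\theta$, we have $\kappa_i/\ell_i\le L/\lambda^2$ for both $i$. Therefore
$$\|\nabla^2U\|\le\frac{C_0L}{\lambda^2}\le\frac L2,\qquad\frac4\Delta\sup\|\nabla U\|^2\le4C_0^2\sum_i\frac{\kappa_i}{\ell_i}\le\frac L2.\tag{13}$$
As $0\le\Phi'\le1$ and $\Phi'$ is $(4/\Delta)$-Lipschitz, $f$ is $L$-smooth.

**Stable capture.** Fix $W=(x,0)$ with $P=\|\nabla f(W)\|>0$. Write $\varphi=\Phi'(U_1(x))>0$ and $G=\|\nabla U_1(x)\|$. Then $U_1(x)>-\Delta/2$, so property (i) gives $G\ge\kappa_1/2$. Since $\|\nabla U_2(0)\|\le4C_0\varepsilon$,
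$$\sqrt\rho\,P\le\varphi\sqrt\rho\,(G+4C_0\varepsilon)\le\varphi\Big(\frac12+\frac{8C_0}\lambda\Big)G=\frac58\varphi G.\tag{14}$$

Let $\|x'-x\|\le\theta P/L$. Using $P=\varphi\|\nabla U(W)\|$ and (13), we get
$$|\Phi'(U_1(x'))-\varphi|\le\theta\varphi/2\le\varphi/4.$$
Using (14), we also get
$$\|\nabla U_1(x')-\nabla U_1(x)\|\le\frac{C_0\kappa_1}{\ell_1}\cdot\frac{\theta P}L=\frac{C_0\sqrt\rho\,P}{\lambda^2}\le\frac G8.$$
Hence the masked gradient at $(x',0)$ has inner product at least
$$\tfrac34\cdot\tfrac78\,\varphi G\ge\tfrac58\varphi G\ge\sqrt\rho\,P$$
with the fixed unit vector $\nabla U_1(x)/G$. This bound is preserved by convex combinations, so $\rho_\theta(W)\ge\rho$. Thus the instance belongs to $\mathcal F(\theta,\rho)$.

**Hardness.** First run the algorithm on $U$ with the same additive noise. For each $i$, this is an $N$-query algorithm for $\psi_i$, because the other function can be simulated internally. With probability at least $3/4$, properties (i) and (ii) hold for both functions.

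On this event, every query has $U\ge-\Delta/4$, where $f=U$. The run on $f$ is therefore identical. At the output, $\Phi'(U)=1$ and $\psi_2>-J_2$, so
$$\|\nabla f(\widehat W)\|\ge\kappa_2/2=2\varepsilon.$$
Averaging over the hidden vectors yields a fixed instance in $\mathcal F(\theta,\rho)$ on which this event has probability at least $3/4$. □
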